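\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\what}{\hat{W}}
\newcommand{\shat}{\hat{s}}
\newcommand{\cwnd}{\emph{cwnd}}

\begin{document}
\title{Local Stability of the TCP CUBIC Fluid Model: a Short Proof and a Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vardoyan, Hollot and Towsley modeled the congestion control algorithm TCP CUBIC by two differential equations with a constant feedback delay. They showed that the fixed point of this model is locally uniformly asymptotically stable for all positive values of the parameters. Their argument rests on the Lyapunov-Razumikhin Theorem and a sixth-order Taylor expansion. For the same model and loss probability function, we: (1) give a short, elementary proof of this result, which uses one change of variables and a shrinking rectangle; (2) obtain from the same proof that solutions starting near the fixed point converge at rate $O(t^{-1/2})$, where the earlier bound has order $t^{-1/4}$; and (3) recover that earlier local bound with its original constants, after the necessary correction of measuring the initial deviation over the whole initial delay interval.
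\end{abstract}

\section{Introduction}
A TCP sender adjusts its congestion window (\cwnd) in response to losses that it learns about one round trip late. Delayed feedback can cause oscillation, so it is important to know whether a given controller returns to its operating point after a disturbance. For CUBIC \cite{cubic}, this question was answered by Vardoyan, Hollot and Towsley \cite{vht}. They built a fluid model whose state consists of the window just before the last loss and the time since that loss, and proved that its fixed point is locally uniformly asymptotically stable, whatever the delay, the capacity and the two CUBIC parameters.

The difficulty is that the cubic window curve is flat at the fixed point, so linearization decides nothing. In \cite{vht}, this is overcome with a Lyapunov-Razumikhin function that is quadratic in one state variable and quartic in the other. The unequal degrees introduce fractional powers into the bounds on the delayed terms. To control them, one equation is expanded to sixth order and the other to second order, and the resulting terms are examined degree by degree. The leading terms are then shown to form a negative definite $3\times3$ quadratic form.

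We avoid these steps by leaving the cube unexpanded. Two times are naturally attached to a window size: the time CUBIC needs to climb back to that size after a loss, and the mean time between losses at that size. We measure both the climbing time and the time since the last loss relative to the mean time between losses. Calling the two differences $u$ and $y$, we find that the model is exactly
\[
\dot u=a\,(y-u)^3,\qquad \dot y=-\lambda y+e,
\]
where, near the fixed point, $a$ and $\lambda$ are positive and $e$ is of cubic size. On the boundary of a small rectangle $|u|\le 2r$, $|y|\le r$, the motion therefore points inward with speed at least a constant times $r^3$. Letting the rectangle shrink a little more slowly than this proves stability and convergence at once.

This paper contributes:
\begin{itemize}
\item a self-contained proof of local uniform asymptotic stability for all positive parameter values, using only calculus, Gronwall's inequality and the existence theorem for ordinary differential equations (Theorem \ref{thm:main});
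\item a local convergence bound of order $t^{-1/2}$, which is part of the same theorem;
\item a corrected form of the local convergence bound of \cite{vht} (Corollary \ref{cor:old}), which is not needed for the stability proof.
\end{itemize}

Section \ref{sec:background} reviews earlier work, and Section \ref{sec:model} recalls the model. Section \ref{sec:analysis} contains the stability proof, followed by the comparison of convergence bounds. Section \ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}
The closest work is \cite{vht}, to which the model, its fixed point and the stability result are due. We also take from it the observation that the pre-loss window changes only by a cubic amount during one delay. In \cite{sps}, Scherrer \emph{et al.} couple a delay-free form of the model to a model of BBR, and analyze the resulting ordinary differential equations with center manifold theory. Our argument keeps the delay and does not need an invariant manifold.

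In \cite{az}, Aleksandrov and Zhabko use Razumikhin's method to show that an asymptotically stable homogeneous system of degree greater than one remains locally asymptotically stable under any delay. Portilla \emph{et al.} \cite{pamz} review the associated decay estimates. For degree three, these have the same form as our bound (\ref{eq:rate}). As in that work, we treat the first delay interval separately and then compare the solution with a curve that changes little over one delay. The CUBIC model is not homogeneous, since one of its equations has a linear part, and we do not invoke these theorems.

Our remaining ingredients are classical. Subtracting the quasi-steady value of a fast variable is the usual first step in Lyapunov's critical case of one zero root and in singular perturbation theory \cite{khalil}. Contracting rectangles were used by Rauch and Smoller \cite{rs} for reaction-diffusion systems. Examining a delayed system at the first instant at which it reaches a bound is the idea behind Razumikhin's method \cite{gkc}. What we add is the choice of coordinates in which these ideas settle the CUBIC problem in a few lines.

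\section{The Model}
\label{sec:model}
In this section, we recall the model of \cite{vht}. Its terms are listed in Table \ref{tab:terms}. We abbreviate $f(t)$ to $f$ and $f(t-\tau)$ to $f_\tau$, and $\|\cdot\|$ is the Euclidean norm.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Term & Meaning\\\hline
$C>0$, $\tau>0$ & capacity per flow and feedback delay\\
$b>0$, $c>0$ & CUBIC's decrease and scaling parameters\\
$m(t)$ & \cwnd{} just before the last loss ($W_{\max}$ in \cite{vht})\\
$s(t)$ & time since the last loss\\
$W(t)$ & current \cwnd\\
$\lambda(t)$ & rate at which the sender learns of losses
\end{tabular}
\caption{Notation.}
\label{tab:terms}
\end{table}

CUBIC's window is
\begin{equation}
W=m+c\,\bigl(s-K(m)\bigr)^3,\qquad\text{where } K(w)=\sqrt[3]{bw/c}.
\label{eq:W}
\end{equation}
Windows are positive, and the loss probability is $p=\max(1-C\tau/W,0)$. The state evolves according to
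\begin{equation}
\dot m=(W-m)\lambda,\qquad \dot s=1-s\lambda,\qquad\text{where }\lambda=\frac{W_\tau p_\tau}{\tau}.
\label{eq:model}
\end{equation}
We introduce one more function,
\[
G(w)=\frac{\tau}{w-C\tau},\qquad w>C\tau,
\]
which is the mean time between losses when the window is held at $w$. Thus $\lambda=1/G(W_\tau)$ when $W_\tau>C\tau$, and $\lambda=0$ otherwise. Observe that $K'>0$ and $G'<0$ on $(C\tau,\infty)$.

\section{Analysis of TCP CUBIC}
\label{sec:analysis}
We first locate the fixed point and rewrite the system in new variables. After noting that solutions exist, we prove stability by trapping them in a shrinking rectangle. We then compare the resulting bound with that of \cite{vht}.

\subsection{Fixed Point Analysis}
At a fixed point, $\dot s=0$ requires $\lambda>0$, so $W>C\tau$. The equations $\dot m=0$ and $\dot s=0$ are then equivalent to $W=m$ and $s=G(W)$, that is, to
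\[
s=K(m)=G(m).
\]
The function $K-G$ increases strictly from $-\infty$ to $\infty$ on $(C\tau,\infty)$. It therefore has exactly one zero $\what$, and the system has exactly one fixed point, $(m,s)=(\what,\shat)$ with $\shat=K(\what)=G(\what)$. We write $\x=(x_1,x_2)=(m-\what,\ s-\shat)$ for the deviation from it.

\subsection{Change of Variables}
Define
\[
u=K(m)-G(m),\qquad y=s-G(m),\qquad N(\x)=\max\bigl(|u|/2,\ |y|\bigr).
\]
The map $\x\mapsto(u,y)$ fixes the origin. Its Jacobian there is triangular, with diagonal entries $K'(\what)-G'(\what)>0$ and $1$. Hence we can fix a disk $D=\{\|\x\|\le R\}$ and a constant $k\ge1$ such that, on $D$, both $m$ and $W$ exceed $C\tau$ and
\begin{equation}
\|\x\|/k\le N(\x)\le k\|\x\|.
\label{eq:norms}
\end{equation}
Since $s-K(m)=y-u$, a solution that stays in $D$ satisfies
\[
\dot m=c\lambda\,(y-u)^3,\qquad \dot s=\lambda\,\bigl(G(W_\tau)-s\bigr).
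\]
By the chain rule,
\begin{align}
\dot u&=a\,(y-u)^3, & a&=c\lambda\,\bigl(K'(m)-G'(m)\bigr),\label{eq:u}\\
\dot y&=-\lambda y+e, & e&=\lambda\,\bigl(G(W_\tau)-G(m)\bigr)-G'(m)\,\dot m.\label{eq:y}
\end{align}

\begin{claim}
\label{claim:cubic}
There are constants $\mu,M>0$ such that, if $t\ge\tau$ and a solution lies in $D$ throughout $[-\tau,t]$, then
\[
a(t)>\mu,\qquad \lambda(t)>\mu,\qquad |e(t)|\le M\max_{t-\tau\le\xi\le t}N(\x(\xi))^3 .
\]
\end{claim}
\begin{proof}
Both $a$ and $\lambda$ are positive continuous functions of $(\x,\x_\tau)$ on the compact set $D\times D$, so they are bounded above and bounded away from zero. Let $n$ be the maximum of $N$ along the solution on $[t-\tau,t]$. On this interval $|y-u|\le3n$, so $W-m=c(y-u)^3$ and $\dot m=\lambda(W-m)$ are both $O(n^3)$. Consequently
\[
W(t-\tau)-m(t)=(W-m)(t-\tau)-\int_{t-\tau}^{t}\dot m(\xi)\,d\xi=O(n^3).
\]
The values of $m$ and $W$ on $D$ lie in a compact subinterval of $(C\tau,\infty)$, on which $G'$ is bounded. Both terms of $e$ in (\ref{eq:y}) are therefore $O(n^3)$, with constants that depend only on $D$ and the parameters.
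\end{proof}

\subsection{Existence and Uniqueness of Solution}
An initial condition is a continuous function $\phi:[-\tau,0]\to\mathbb{R}^2$, with $\x=\phi$ on $[-\tau,0]$. Its size is $\delta=\max\|\phi\|$. The system is autonomous, so nothing is lost by starting at time $0$.

The right-hand side of (\ref{eq:model}) is smooth on $D\times D$. On each successive interval $[j\tau,(j+1)\tau]$, the delayed terms are already known, and (\ref{eq:model}) is an ordinary differential equation. By the Picard-Lindel\"of theorem, each $\phi$ with $\delta<R$ thus determines a unique solution, which continues forever unless it reaches the boundary of $D$. The right-hand side vanishes at the origin, so $\|\dot\x\|\le L\max(\|\x\|,\|\x_\tau\|)$ in $D$ for some constant $L$. Gronwall's inequality, applied to $\max_{[-\tau,t]}\|\x\|$, gives
\begin{equation}
\|\x(t)\|\le\delta\exp(Lt)\qquad\text{for $t\ge0$, while the solution remains in $D$.}
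\label{eq:gronwall}
\end{equation}

\subsection{Stability Analysis}
Recall that the origin is \emph{locally uniformly asymptotically stable} if two conditions hold, independently of the starting time \cite{gkc}. First, $\sup_{t\ge0}\|\x(t)\|$ is as small as we wish once $\delta$ is small enough. Second, for some $\delta_0>0$, $\x(t)\to0$ uniformly over all initial conditions with $\delta\le\delta_0$.

\begin{theorem}
\label{thm:main}
Let $b,c,C,\tau>0$. There are constants $\delta_0>0$ and $A\ge1$, depending only on these parameters, such that every initial condition of size $\delta\le\delta_0$ determines a unique solution of (\ref{eq:W})--(\ref{eq:model}) for all $t\ge0$, and
\begin{equation}
\|\x(t)\|\le\frac{A\delta}{\sqrt{1+\delta^2t}}.
\label{eq:rate}
\end{equation}
In particular, the fixed point is locally uniformly asymptotically stable.
\end{theorem}
\begin{proof}
If $\delta=0$, the solution is zero. Otherwise, set $\rho=3k\exp(L\tau)\,\delta$ and
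\[
r(t)=(\rho^{-2}+\mu t)^{-1/2},\qquad\text{so that } r\le\rho\ \text{ and }\ \dot r=-\tfrac{\mu}{2}r^3\quad\text{for } t\ge0.
\]
Choose $\delta_0$ so small that $\delta\le\delta_0$ implies
\begin{equation}
k\rho<R,\qquad \mu\tau\rho^2\le3,\qquad (8M+\mu/2)\rho^2<\mu.
\label{eq:small}
\end{equation}
The second condition gives $r(t-\tau)\le2r(t)$ for $t\ge\tau$, because $r(t)^{-2}=r(t-\tau)^{-2}+\mu\tau\le4r(t-\tau)^{-2}$.

We show that $N(\x(t))<r(t)$ for as long as the solution remains in $D$. On $[0,\tau]$, this follows from (\ref{eq:norms}) and (\ref{eq:gronwall}), which give $N\le\rho/3<\rho/2\le r$. Suppose that it fails for the first time at some $t>\tau$. Then $N\le r(t-\tau)\le2r(t)$ on $[t-\tau,t]$, so Claim \ref{claim:cubic} gives $|e|\le8Mr^3$ at time $t$. At that time, one of two cases occurs.
\begin{itemize}
\item $|u|=2r$ and $|y|\le r$. Then $y-u$ has the sign opposite to $u$, and $|y-u|\ge r$. By (\ref{eq:u}),
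\[
\frac{d|u|}{dt}\le-ar^3<-\mu r^3=2\dot r.
\]
\item $|y|=r$. By (\ref{eq:y}) and the third condition in (\ref{eq:small}),
\[
\frac{d|y|}{dt}\le-\mu r+8Mr^3<-\tfrac{\mu}{2}r^3=\dot r.
\]
\end{itemize}
Thus one of the functions $|u|-2r$ and $|y|-r$ is negative before $t$, vanishes at $t$, and has a negative derivative there. This is impossible.

It follows that $\|\x(t)\|\le kr(t)\le k\rho<R$. The solution never reaches the boundary of $D$, so it exists for all $t\ge0$, and (\ref{eq:rate}) holds with $A=k\max\bigl(3k\exp(L\tau),\mu^{-1/2}\bigr)$. Finally, (\ref{eq:rate}) implies $\|\x(t)\|\le A\delta$ and $\|\x(t)\|\le A/\sqrt t$, which are the two conditions for stability.
\end{proof}

\subsubsection*{Convergence}
The stability proof is complete. It remains to relate (\ref{eq:rate}) to the convergence bound of \cite{vht}, which is expressed through the function
\[
V(\x)=\frac{\shat}{2c}x_1^2+\frac{\tau}{4\shat}x_2^4 .
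\]
That bound reads $\|\x(t)\|^4\le\bigl(Bt+\epsilon_1/V(0)\bigr)^{-1}$ near the fixed point, for a particular constant $B>0$ and for $0<\epsilon_1<\min\bigl(\shat/(6c),\tau/(4\shat)\bigr)$.

For general initial conditions, $V(0)$ cannot be taken to mean $V(\phi(0))$. Indeed, choose an arbitrarily small $\phi$ with $\phi(0)=0$ and $W(-\tau)\ne\what$. The bound would force $\x\equiv0$, yet $\dot s(0)\neq0$. We therefore use
\[
V_0=\max_{-\tau\le\xi\le0}V(\phi(\xi)),
\]
which equals $V(\phi(0))$ when $\phi$ is constant. With this correction, the bound holds for every $B$.

\begin{corollary}
\label{cor:old}
Fix $B>0$ and $0<\epsilon_1<\tau/(4\shat)$. For all sufficiently small nonzero initial conditions,
\begin{equation}
\|\x(t)\|^4\le\frac{1}{Bt+\epsilon_1/V_0},\qquad t\ge0.
\label{eq:old}
\end{equation}
\end{corollary}
\begin{proof}
Let $\sigma=(V_0/\epsilon_1)^{1/4}$, which tends to zero with $\delta$, and let $\theta=(4\shat\epsilon_1/\tau)^{1/4}<1$. Fix $\eta\in(\theta,1)$ and $T\ge\tau$ with $A\exp(-(T-\tau)/\shat)\le1$.

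On $[-\tau,0]$ we have $x_1=O(\sigma^2)$ and $|x_2|\le\theta\sigma$. Theorem \ref{thm:main} gives $\x=O(\sigma)$ at all times, so $W-m$ and $\dot m$ are $O(\sigma^3)$. Hence $x_1$ and $W-\what$ are $O(\sigma^2)$ on $[-\tau,T]$. On $[0,T]$, it follows that $\lambda=1/\shat+O(\sigma^2)$ and $\dot x_2=-x_2/\shat+O(\sigma^2)$. For small $\sigma$, therefore,
\[
\|\x(t)\|\le\theta\sigma\exp(-t/\shat)+O(\sigma^2)\le\eta\sigma\exp(-t/\shat),\qquad 0\le t\le T.
\]
In particular, $\|\x\|\le\eta\sigma/A$ on $[T-\tau,T]$. Applying Theorem \ref{thm:main} from time $T$, we obtain
\[
\|\x(t)\|^{-2}\ge(\eta\sigma)^{-2}+(t-T)/A^2
\]
for $t\ge T$. The same inequality holds on $[0,T]$, where $\|\x\|\le\eta\sigma$. Since $\eta<1$, its right-hand side is at least $\sigma^{-2}+t/A^2$ when $\sigma$ is small. Squaring yields $\|\x(t)\|^{-4}\ge\sigma^{-4}+2t/(A\sigma)^2$, which implies (\ref{eq:old}) once $2/(A\sigma)^2\ge B$.
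\end{proof}

\subsection*{Summary}
For all $b,c,C,\tau>0$, we have established the following about the model (\ref{eq:W})--(\ref{eq:model}).
\begin{description}
\item[(a)] There is exactly one fixed point.
\item[(b)] Each continuous initial condition close enough to it determines a unique solution for all $t\ge0$.
\item[(c)] The fixed point is locally uniformly asymptotically stable.
\item[(d)] Solutions that start close enough to it satisfy both (\ref{eq:rate}) and (\ref{eq:old}).
\end{description}

\section{Conclusion}
\label{sec:conclusion}
We have given an elementary proof that the fixed point of the CUBIC fluid model is locally uniformly asymptotically stable, together with a local convergence bound of order $t^{-1/2}$. The proof depends on two facts. CUBIC's climbing time increases with the window, while the mean time between losses decreases. In addition, the flatness of the window curve, which defeats linearization, makes the delayed term $e$ too small to compete with the linear decay of $y$. Our results are local, and we have not tried to optimize $\delta_0$ or $A$. Determining the size of the basin of attraction in terms of the network parameters is a natural next step.

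\end{document}
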